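# Spurious Similarity: Second-Order Induction with Random Walks

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent predicts by a similarity-weighted average of past cases and chooses the similarity function by leave-one-out fit. Argenziano and Gilboa showed that this choice is far from unique when the variables greatly outnumber the $n$ observations. We show that in time series three variables can suffice. Let the predicted variable and a fixed number of predictors be independent Gaussian random walks, with the former scaled to have variance of order one. The smallest error attainable with one, two, three, four, and five or more predictors is then, in probability, of exact order $1$, $1/\log n$, $1/\sqrt n$, $(\log n)/n$, and $1/n$. The lower bounds cover all weights, including those chosen after seeing the data. For one and two predictors we identify the limit. For two, it is an integral against the self-intersection local time of planar Brownian motion. Consequently, under a small fixed cost per variable, with high probability the supports of the nearly optimal similarity functions are exactly the pairs of variables.

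How much can be explained by variables that have nothing to do with the matter at hand? And how many of them does it take before people who reason from the same data can disagree? Argenziano and Gilboa [1] study an agent who predicts by averaging past outcomes, and who learns from the data how much each variable should count in judging similarity. They call the latter step *second-order induction*. With a fixed number of variables and many i.i.d. observations of a functional relationship, the agent finds the relevant variables (their Proposition 1). With very many variables, different sets of them fit the data almost perfectly, and no nearly optimal similarity function combines these sets (their Proposition 2). The proof of the second result waits for variables that happen to track the outcome in all $n$ cases. For irrelevant variables, this requires a supply that is exponential in $n$.

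These results suggest that agreement is a matter of having many observations per variable. Yet the examples of disagreement in [1], such as revolutions and financial crises, come from history, where variables tend to be persistent. We therefore examine the model under the standard benchmark for persistence: all variables are independent Gaussian random walks. In this benchmark the conclusion of Proposition 2 of [1] holds, for small costs, with three variables and any sufficiently large number of observations. It does not hold with two.

Our main result (Theorem 2) determines how well a fixed number of such irrelevant variables can be made to fit. With the variance of the outcome normalized to be of order one, the orders in probability are as follows.

| Number of variables | 1 | 2 | 3 | 4 | 5 or more |
|---|---|---|---|---|---|
| Smallest leave-one-out error | $1$ | $1/\log n$ | $1/\sqrt n$ | $(\log n)/n$ | $1/n$ |

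The upper bounds have a simple explanation. Two or more random walks, taken together, reveal roughly when a case occurred, and cases close in time have close outcomes. Large errors arise only where the path of the predictors meets itself.

The lower bounds require more work. The agent may choose weights of very different magnitudes, and may tailor them to the outcomes. We prove a general inequality (Proposition 1) showing that no choice of weights can explain much of the variation among cases whose predictors are exchangeable. We then find such groups of cases inside a random walk. The inequality gives the right order for every fixed number of variables, and the exact limit for one and two (Theorem 3).

## 1 Model

### 1.1 Similarity and Fit

We use the model of [1]. There are $n$ cases $(x_i,y_i)$, with $x_i\in\mathbb R^m$ and $y_i\in\mathbb R$. A weight vector $w\in[0,\infty]^m$ defines the similarity

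$$s^w(x,x')=\exp\Big(-\sum_{j\le m}w^j(x^j-x'^j)^2\Big),$$

where $\infty\cdot0=0$. The prediction at a new point is the average of the $y_i$, weighted by their similarity to that point. If all similarities vanish, it is a fixed default value.

The leave-one-out weights and errors are

$$p_{ik}(w)=\frac{s^w(x_i,x_k)}{\sum_{l\ne i}s^w(x_i,x_l)}\quad(k\ne i),\qquad e_i(w)=\sum_{k\neq i}p_{ik}(w)y_k-y_i,$$

with the same default rule. Given a cost $c>0$ per variable, let

$$MSE(w)=\frac1n\sum_{i\le n}e_i(w)^2,\qquad AMSE(w,c)=MSE(w)+c\,|supp(w)|.$$

The function $s^w$ is an *$\varepsilon$-empirically optimal similarity function* ($\varepsilon$-EOSF) if its $AMSE$ is within $\varepsilon$ of the infimum. Let $\mathcal S_n(c,\varepsilon)$ be the family of supports of the $\varepsilon$-EOSFs. For a set $J$ of variables, let

$$MSE_n^*(J)=\inf\{MSE(w): supp(w)\subseteq J\}.$$

### 1.2 Persistent Variables

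In the *random-walk model*, $X^1,\dots,X^m,Y$ are independent standard Brownian motions and

$$x_i=\sqrt n\,X(i/n),\qquad y_i=Y(i/n).$$

Thus the predictors are random walks with standard normal steps, and the outcome is another such walk divided by $\sqrt n$. This scaling keeps the variance of the outcome of order one, as in [1]. The number $m$ is fixed as $n$ grows.

The possibility of a good fit needs much less than this model.

**Observation 1.** *Consider any sequence of random databases. Suppose that, after $x^1$ and $x^2$ are rescaled, the linear interpolation of $i/n\mapsto(x_i^1,x_i^2,y_i)$ converges in distribution, in the uniform norm, to $(X,Y)$. Here $X$ is a planar Brownian motion and $Y$ is continuous and may depend on $X$. Then $MSE_n^*(\{1,2\})\to0$ in probability. Hence, for fixed $0<\varepsilon<c$, with probability tending to one no $\varepsilon$-EOSF uses more than two variables.*

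For example, let $y_i=f(X(i/n))$, where $f$ is continuous and depends on three or more Brownian coordinates. At any fixed cost, the agent will then omit informative variables. So Proposition 1 of [1] does not extend to random walks.

## 2 Results

All proofs are in the Supporting Information.

### 2.1 A General Lower Bound

Fix $y\in\mathbb R^n$ and a family $\mathcal A$ of disjoint nonempty sets of cases, called *groups*, with union $S$. Let $\bar y_A$ be the mean outcome in group $A$, and put

$$W=\sum_{A\in\mathcal A}\sum_{i\in A}(y_i-\bar y_A)^2,\qquad R=\max_{A\in\mathcal A}\max_{i,k\in A}|y_i-y_k|.$$

**Proposition 1.** *Let $n\ge5$. Suppose that the law of $(x_1,\dots,x_n)$ is unchanged by permutations of the indices within groups. There is a constant $C$, depending only on $m$, such that with probability at least $1-1/n$, every $w\in[0,\infty)^m$ satisfies*

$$\Big(\sum_{i\in S}e_i(w)^2\Big)^{1/2}\ \ge\ \sqrt W-CR\log n-\frac{\max_i|y_i|}{n}.$$

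If the $x_i$ are i.i.d. and independent of a bounded outcome, all cases form one group. The proposition then shows that a fixed number of irrelevant variables explains nothing in the limit. For random walks the groups are much smaller, and the answer is different.

### 2.2 Spurious Fit

Define

$$r_1(n)=1,\quad r_2(n)=\frac1{\log n},\quad r_3(n)=\frac1{\sqrt n},\quad r_4(n)=\frac{\log n}{n},\quad r_d(n)=\frac1n\ \ (d\ge5).$$

**Theorem 2.** *In the random-walk model, let $|J|=d\ge1$. Then both $MSE_n^*(J)/r_d(n)$ and its reciprocal are bounded in probability.*

Each of the second through fifth variables therefore improves the order of the fit, and no further variable does.

To state the limits for $d\le2$, we use the *self-intersection local time* $\alpha$ of a planar Brownian motion $X$ (see [2] and [3]). Write $\varphi_h$ for the $N(0,hI)$ density. Then $\alpha$ is the random measure on $\{0\le s<t\le1\}$ such that

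$$\alpha(I\times I')=\lim_{h\to0}\int_I\int_{I'}\varphi_h\big(X(t)-X(s)\big)\,dt\,ds\quad\text{in }L^2$$

whenever the interval $I$ lies to the left of the interval $I'$, at a positive distance. It is carried by the pairs of times at which the path is at the same point. Its mean has density $1/(2\pi(t-s))$.

**Theorem 3.** *In the random-walk model the following limits hold in probability.*

*(i) For one variable,*

$$MSE_n^*(\{j\})\ \to\ V_j=\inf_g\int_0^1\big(Y(t)-g(X^j(t))\big)^2dt,$$

*where the infimum is over Borel functions. Almost surely $V_j>0$.*

*(ii) For a pair $J$, with $\alpha$ the self-intersection local time of $X^J=(X^j)_{j\in J}$,*

$$(\log n)\,MSE_n^*(J)\ \to\ \frac{2\pi}{3}\iint_{s<t}\big(Y(t)-Y(s)\big)^2\,\alpha(ds,dt).$$

*The limit is almost surely positive and has mean $1/6$. The same limit is attained by the fixed weights $w_J$, equal to $1/2$ on $J$ and to $0$ elsewhere.*

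The limit of the sample variance of $y$ also has mean $1/6$. In the sense of this ratio of means, two irrelevant random walks leave a fraction $1/\log n$ of the variance unexplained.

### 2.3 Non-Uniqueness

**Corollary 4.** *Consider the random-walk model with fixed $m\ge2$.*

*(i) For every $\xi>0$ there is $c_0>0$ such that, for all fixed $0<\varepsilon<c<c_0$ and all sufficiently large $n$,*

$$P\big(\mathcal S_n(c,\varepsilon)=\{J:|J|=2\}\big)\ge1-\xi.$$

*(ii) Let $d\in\{2,3,4,5\}$ and $d\le m$. If $c_n/r_d(n)\to\infty$ and $c_n/r_{d-1}(n)\to0$, then*

$$P\big(\mathcal S_n(c_n,c_n/2)=\{J:|J|=d\}\big)\to1.$$

The family in (i) fails to be closed under union exactly when $m\ge3$. Failure of closure under union is the notion of non-uniqueness used in [1]. Different supports can also produce different forecasts.

**Observation 2.** *In the random-walk model, let $J$ and $J'$ be disjoint pairs and fix $u>1$. The predictions of $s^{w_J}$ and $s^{w_{J'}}$ at the future point $\sqrt n\,X(u)$ converge almost surely, and their limits almost surely differ.*

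### 2.4 Relation to Earlier Results

Spurious relations between random walks go back to Yule [4] and to Granger and Newbold [5]. Phillips [6] developed the limit theory for linear regression. Zhu and Xie [7] have recently studied nonlinear measures of dependence between independent walks.

The closest work is Phillips [8], on kernel regression with one integrated regressor and a prescribed bandwidth sequence. Local-time averages like the one behind Theorem 3(i) appear there. What is new in part (i) is that no data-dependent bandwidth, however small, does better. To our knowledge, the rates for several regressors and the limit in part (ii) are also new.

It is well known that leave-one-out validation is misled when neighboring observations are dependent (see [9] and [10]). Observation 1 is an instance of this. Theorems 2 and 3 measure the effect in the random-walk model and show that optimizing the weights cannot make it larger.

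The special roles of dimensions two and four come from the classical intersection theory of random walks [11]. Our treatment of the plane uses the exponential occupation law of Kallianpur and Robbins [12]. It is in the spirit of Le Gall's [13] passage from intersections of walks to intersection local times. Proposition 1 uses Stone's cone argument [14] and a concentration inequality for permutations due to Talagrand [15] and McDiarmid [16], in the form given by Samson [17]. The construction of the groups is a version of Nummelin's splitting [18].

## 3 Discussion

### 3.1 Comparison with Regression

Argenziano and Gilboa observe that, for fixed $n$, similarity-based prediction resists overfitting better than regression does. With fixed $m\ge2$ and random walks, the comparison is reversed. The $R^2$ of a linear regression converges in distribution to a limit that is almost surely below one [6]. The similarity model approaches a perfect fit, even though it is cross-validated and the regression is not.

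### 3.2 The Role of the Assumptions

Random walks do not satisfy the bounded-support and density assumptions of [1]. Our results delimit the scope of the propositions there, and do not contradict them. Theorems 2 and 3 are proved for Gaussian steps and a fixed number of variables. For $d\ge3$ we determine the order only.

The lower bounds cannot follow from convergence to Brownian motion alone. Let a single predictor have steps uniform on $\{\pm1,\pm\sqrt2\}$. It equals $A_i+\sqrt2B_i$, where $(A_i,B_i)$ is a simple random walk on $\mathbb Z^2$. With $w=\infty$, each case is predicted from the other visits to the same site of $\mathbb Z^2$. By recurrence, all but a vanishing fraction of the cases have such visits. The proof of Observation 1 then gives $MSE(\infty)\to0$ in probability. So this one variable fits perfectly in the limit, although it has the same scaling limit as a Gaussian walk.

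### 3.3 Agreement

In the benchmark studied here, a long history does not bring about agreement. When variables carry a small fixed cost, an agent who attends to one of them has good reason to add a second. Once she has two, the fit is nearly perfect and a third is not worth its cost. This is true whichever two she has chosen. Agents who have chosen disjoint pairs can each point to an excellent record on the same data, while holding different beliefs about the distant future.

## Supporting Information: Proofs

We write $d$ for the number of variables in use and discard the others. The positive constants $C$ and $\kappa$ may change from line to line. They depend only on $d$, unless a subscript or the text says otherwise. Put $\varphi=\varphi_1$, $\|Y\|=\max_{[0,1]}|Y|$ and $\Delta_{ik}=y_k-y_i$. In the random-walk model, $\Delta_{ik}$ is independent of the predictors and $E\Delta_{ik}^2=|k-i|/n$.

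In that model an infinite weight almost surely makes every prediction equal to the default value. The $MSE$ is then at least the sample variance, which equals $(1-1/n)^2MSE(0)$. It therefore suffices to prove Theorems 2 and 3 for finite weights.

### Proof of Observation 1

By Skorokhod's representation we may assume almost sure uniform convergence. Planar Brownian motion does not hit points. So, for fixed $t$, almost surely $X(s)\ne X(t)$ for all $s\ne t$. By Fubini's theorem, almost surely this holds for almost every $t$.

Take such a $t$ and let $i=\lceil nt\rceil$. The nearest neighbors $k$ of case $i$ lie at rescaled distance $o(1)$, because an adjacent case does. By compactness $k/n\to t$, and so $y_k-y_i\to0$. By bounded convergence, the rule that averages over nearest neighbors has mean squared error tending to zero. For each $n$ this rule is the limit of the similarity rule as $w^1=w^2\to\infty$ in the rescaled units.

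Thus $\inf AMSE\le2c+o_P(1)$, whereas three variables cost $3c>2c+\varepsilon$. □

### Proof of Proposition 1

Let $\pi$ be a uniformly random permutation within groups, independent of $x$. By the invariance assumption and a relabeling of the cases, it suffices to prove the bound for fixed $x$ and outcomes $y^\pi=(y_{\pi(i)})_i$. Let $P_w=(p_{ik}(w))$, with zero diagonal.

*Step 1: $\|I-P_w\|\le C\sqrt{\log n}$ in operator norm.* Multiply coordinate $j$ by $\sqrt{w^j}$, so that similarity decreases with Euclidean distance. Fix $k$. Divide the other points among $C$ cones with apex $x_k$ and angular diameter at most $60^\circ$.

If $x_i,x_l$ lie in one cone and $|x_l-x_k|\le|x_i-x_k|$, then $|x_i-x_l|\le|x_i-x_k|$. Hence, if $x_i$ is the $r$-th closest point to $x_k$ in its cone, then $p_{ik}\le1/r$. The column sums of $P_w$ are therefore at most $C\log n$. The row sums equal one, so Schur's test gives the claim.

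*Step 2: polynomially many weights suffice.* The quantity $D_{ik}(w)=\sum_jw^j(x_i^j-x_k^j)^2$ is linear in $w$. Consider the affine functions

$$D_{ik}(w)-D_{il}(w)-r/n^3,\qquad i,k,l\le n,\quad r\in\mathbb Z,\ |r|\le n^4.$$

There are at most $3n^7$ of them, so they have at most $n^C$ sign patterns on $[0,\infty)^d$, counting zero as a sign. Choose one representative weight vector for each pattern.

Suppose that $w$ and $w'$ have the same pattern, and fix $i$. Some $l\neq i$ minimizes $D_{il}$ at both. The numbers $\exp(D_{il}-D_{ik})$ at $w$ and at $w'$ differ by at most $\max(n^{-3},e^{-n})=n^{-3}$. Their sums over $k\ne i$ are at least one. Thus $\sum_k|p_{ik}(w)-p_{ik}(w')|\le2n^{-2}$, and for every $\pi$,

$$\|(P_w-P_{w'})y^\pi\|_2\le\max_i|y_i|/n.$$

*Step 3: a single weight.* Fix $w$, and let $g(\pi)$ be the Euclidean norm of the restriction of $(I-P_w)y^\pi$ to $S$. Distinct coordinates of $y^\pi$ have nonpositive covariance. Therefore

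$$\mathrm{Var}\Big(y_{\pi(i)}-\sum_{k\ne i}p_{ik}y_{\pi(k)}\Big)\ge\mathrm{Var}(y_{\pi(i)}).$$

Summing over $i\in S$ gives $Eg^2\ge W$.

We use the following case of [17, Corollary 1.2(b), arXiv numbering]. Let $\pi$ be uniform on a product of symmetric groups. Suppose that for all $\tau,\sigma$,

$$g(\tau)-g(\sigma)\le\sum_ka_k(\tau)1\{\tau(k)\ne\sigma(k)\},\qquad a_k(\tau)\ge0,\quad\sum_ka_k(\tau)^2\le L^2.$$

Then $P(|g-Eg|\ge t)\le2\exp(-t^2/8L^2)$.

Our $g$ is a convex function of $y^\pi$ with Lipschitz constant $C\sqrt{\log n}$. Take $a_k(\tau)$ to be $R$ times the absolute value of the $k$-th coordinate of a subgradient at $y^\tau$. The hypothesis then holds with $L=CR\sqrt{\log n}$. It follows that $\mathrm{Var}(g)\le16L^2$, and so $Eg\ge\sqrt W-4L$. Now apply the tail bound with $t=CL\sqrt{\log n}$ to each representative from Step 2, and take a union bound. □

### Exchangeable Groups in a Random Walk

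Fix $\delta\in(0,1]$. Let $\mathcal T$ be the set of odd dates, or the set of even dates, in $\{1,\dots,n\}$. Condition on the positions at the dates of the other parity in $\{0,\dots,n+1\}$. The $x_i$, $i\in\mathcal T$, are then independent, with densities

$$f_i(z)=\pi^{-d/2}e^{-|z-\mu_i|^2},\qquad\mu_i=(x_{i-1}+x_{i+1})/2.$$

Tile $\mathbb R^d$ by cubes of side $\delta$, and let $Q_i$ be the cube containing $x_i$. Using independent randomization, *mark* date $i$ with probability $\inf_{Q_i}f_i/f_i(x_i)$. A *group* consists of the marked dates in one cube. The formula for $f_i$ gives

$$P(i\text{ is unmarked}\mid x)\le C\delta(1+|x_i-\mu_i|).\tag{S1}$$

Condition further on $Y$, the marks, the cubes of the marked dates, and the positions of the unmarked dates. The marked positions are then independent and uniform on their cubes. So Proposition 1 applies conditionally.

It also applies if the dates are cut into blocks and groups are formed within blocks. Each block may use its own tiling, determined by the positions of the other parity. In either case,

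$$W=\sum_{A\in\mathcal A}\frac1{|A|}\sum_{i<k,\ i,k\in A}\Delta_{ik}^2.\tag{S2}$$

Apply the construction without blocks to each parity. Since $R\le2\|Y\|$ and $W\le n\|Y\|^2$, we get

$$\inf_wn\,MSE(w)\ge W_{\rm odd}+W_{\rm even}-O_P(\sqrt n\log n).\tag{S3}$$

We also need one Gaussian estimate. For real dates $i,i'\le a$ and $k,k'\ge a+b$, where $b\ge1$,

$$E\big[\varphi(x_k-x_i)\varphi(x_{k'}-x_{i'})\big]\le Cb^{-d/2}(1+|i-i'|+|k-k'|)^{-d/2}.\tag{S4}$$

To see this, call the two arguments $z$ and $z'$, and write $\varphi(z)\varphi(z')=Ce^{-|z+z'|^2/4}e^{-|z-z'|^2/4}$. The increment $x_{a+b}-x_a$ enters $z+z'$ but not $z-z'$. Integrating it out gives a factor of at most $Cb^{-d/2}$. Each coordinate of $z-z'$ has variance $|i-i'|+|k-k'|$, which gives the other factor.

### Proof of Theorem 2

The cases $d=1,2$ follow from Theorem 3, which is proved independently below. Let $d\ge3$.

*Upper bound.* Let all $d$ weights be equal and tend to infinity. The prediction for case $i$ tends to $y_{\nu(i)}$, where $\nu(i)$ is its almost surely unique nearest neighbor.

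If $\nu(i)=k\ge i+2$, then $|x_k-x_i|\le|x_{i+1}-x_i|$. Given the latter step, this has probability at most $C|x_{i+1}-x_i|^d(k-i-1)^{-d/2}$. The same argument applies backward in time. Hence $P(\nu(i)=k)\le C|k-i|^{-d/2}$, and

$$E\Big[\frac1n\sum_i(y_{\nu(i)}-y_i)^2\Big]\le\frac Cn\sum_{t\le n}t^{1-d/2}\le Cr_d(n).$$

In particular, an error of order $O_P(r_d(n))$ is attained by weights with support exactly $J$.

*Lower bound.* Use the odd dates and $\delta=1$. Form groups within the blocks $[jT,(j+1)T]\subseteq[0,n]$, where $T$ is even. In each block use the tiling with a corner at $x_{jT}$. The contributions of the blocks to $W$ are then i.i.d.

For odd $i<k$ in one block, let $E_{ik}$ be the event that they belong to the same group. On this event let $N_i$ be the size of the group.

The coordinates of $\mu_k-\mu_i$ are independent centered normals with variance at most $k-i$. If $|\mu_k-\mu_i|\le1$, then with conditional probability at least $\kappa$ both dates are marked and lie in the cube containing $\mu_i$. Thus

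$$P(E_{ik})\ge\kappa(k-i)^{-d/2}.$$

Three dates with successive gaps $a,b\ge0$ lie in one cube with probability at most $C(1+a)^{-d/2}(1+b)^{-d/2}$. Summing over the third date and using $d/2>1$ gives $E[N_i1_{E_{ik}}]\le C(k-i)^{-d/2}$. By the Cauchy–Schwarz inequality,

$$E\Big[\frac{\Delta_{ik}^21_{E_{ik}}}{N_i}\Big]\ge\frac{k-i}{n}\cdot\frac{P(E_{ik})^2}{E[N_i1_{E_{ik}}]}\ge\frac{\kappa}{n}(k-i)^{1-d/2}.\tag{S5}$$

Suppose first that $d\ge4$, and take $T=2\lfloor n^{1/4}\rfloor$. Summing (S5) in (S2) gives $EW\ge\kappa nr_d(n)$. A block contributes at most $T$ times the squared range of $y$ in that block. Therefore

$$\mathrm{Var}(W)\le C\,\frac nT\,T^2\Big(\frac Tn\Big)^2\to0.$$

Also $R=O_P(\sqrt{T\log n/n})$, so $R\log n\to0$ in probability. Since $nr_d(n)\ge1$, Chebyshev's inequality and Proposition 1 give the lower bound.

Now let $d=3$. Fix an integer $B$ and take $T=2\lfloor n/(2B)\rfloor$, so that there are at least $B$ blocks. For one block, let $W'$ be the part of (S2) with $i$ in its first third and $k$ in its last third. By (S5), $EW'\ge\kappa T^{3/2}/n$.

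On the other hand, $W'$ is at most the squared range of $y$ in the block times $C\sum_{i,k}\varphi(x_k-x_i)$, where the sum is over the same pairs. By (S4),

$$EW'^2\le C\Big(\frac Tn\Big)^2T^{-3/2}\sum_{i,i',k,k'}(1+|i-i'|+|k-k'|)^{-3/2}\le C\frac{T^3}{n^2}.$$

The Paley–Zygmund inequality gives $P(W'\ge\kappa T^{3/2}/n)\ge q$ for large $n$, where $q>0$ does not depend on $B$. Hence $W\ge\kappa_B\sqrt n$ with probability at least $1-(1-q)^B$. The error terms in Proposition 1 are $O_P(\log n)=o_P(n^{1/4})$. Since $B$ is arbitrary, the lower bound follows. □

### Proof of Theorem 3(i)

Here $d=1$. For continuous $\psi$ on $[0,1]$, let $\lambda^\psi$ be the weighted occupation density of $X$, defined by

$$\int g(a)\lambda^\psi(a)\,da=\int_0^1g(X(t))\psi(t)\,dt.$$

By Plancherel's identity,

$$E\int(\lambda^\psi)^2da=\int_0^1\!\!\int_0^1\frac{\psi(s)\psi(t)}{\sqrt{2\pi|t-s|}}\,ds\,dt.\tag{S6}$$

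The infimum defining $V$ is attained at $g=\lambda^Y/\lambda^1$. Thus $V=\int_0^1Y^2dt-\int(\lambda^Y)^2/\lambda^1\,da$, with $0/0=0$.

*Positivity.* $V$ is the squared distance from $Y$ to the closed subspace of $L^2[0,1]$ consisting of functions of $X$. The occupation densities of $X$ over $[0,1/2]$ and over $[1/2,1]$ are almost surely continuous and positive at $X(1/2)$. So the subspace does not contain $1_{[0,1/2]}$. Given $X$, choose a nonzero $\psi$ orthogonal to it. Then $\int\psi Y$ is a nondegenerate normal variable, and hence $V>0$ almost surely.

*Upper bound.* Take $w=1/(2nh)$ with $h>0$ fixed. As $n\to\infty$,

$$MSE(w)\to\int_0^1\big(Y(t)-g_h(X(t))\big)^2dt,\qquad g_h=\frac{\varphi_h*\lambda^Y}{\varphi_h*\lambda^1}.$$

As $h\to0$, $g_h\to\lambda^Y/\lambda^1$ almost everywhere on $\{\lambda^1>0\}$. Since $|g_h|\le\|Y\|$, the integral tends to $V$.

*Lower bound.* Fix $\delta$ and a parity class $\mathcal T$. Define the histogram

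$$H_n^\psi(a)=\frac1{\delta\sqrt n}\sum_{i\in\mathcal T}\psi(i/n)\,1\{\sqrt n\,a\in Q_i\}.$$

For $i\ne k$, the probability that $Q_i=Q_k$ is at most $\delta/\sqrt{2\pi|k-i|}$. It is asymptotic to this bound as $|k-i|\to\infty$. So $E\int(H_n^\psi)^2$ tends to one quarter of (S6).

For continuous, compactly supported $g$, Riemann summation gives $\int gH_n^\psi\to\frac12\int g\lambda^\psi$, boundedly and almost surely. Thus $H_n^\psi\to\lambda^\psi/2$ weakly in $L^2(P\otimes da)$. The norms converge, so the convergence is strong. All the supports lie in one random bounded interval. Hence the convergence also holds in $L^1(da)$, in probability.

Apply this, conditionally on $Y$, to $\psi=1$ and $\psi=Y$. The within-cube sum of squares over all dates of $\mathcal T$, divided by $n$, equals

$$\frac1n\sum_{i\in\mathcal T}y_i^2-\int\frac{(H_n^Y)^2}{H_n^1}\,da.$$

The function $u^2/v$ is Lipschitz on $\{|u|\le\|Y\|v\}$, so this expression tends to $V/2$.

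Deleting one date lowers a within-cube sum of squares by at most $4\|Y\|^2$. By (S1), the expected number of unmarked dates is at most $C\delta n$. Now use (S3) and let $\delta\to0$. □

### Proof of Theorem 3(ii)

Here $d=2$. Put

$$\Lambda=\iint_{s<t}(Y(t)-Y(s))^2\,\alpha(ds,dt),\qquad G=\frac{\log n}{2\pi},\qquad\ell=\Big\lfloor\frac n{\log n}\Big\rfloor.$$

We must show that $G\cdot MSE_n^*\to\Lambda/3$. Let $\Lambda_\theta$ be the same integral restricted to $t-s>\theta$. Then $\Lambda_\theta\uparrow\Lambda$ as $\theta\downarrow0$.

The mean density of $\alpha$ gives $E\Lambda=1/(4\pi)$, so the limit in the theorem has mean $1/6$. Next consider the contributions to $\Lambda$ of the rectangles $4^{-r}([1,2]\times[3,4])$, $r\ge1$. They depend on disjoint increments and are therefore independent. By scaling, each is positive with the same positive probability. So $\Lambda>0$ almost surely.

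We treat two settings together.

- (a) For the upper bound: $\mathcal T=\{1,\dots,n\}$, $\rho=1$, and $K(u,v)=\varphi(u-v)$.
- (b) For the lower bound: $\mathcal T$ is a parity class, $\rho=1/2$, and $K(u,v)=\delta^{-2}1\{u,v\text{ lie in the same square}\}$.

In both, $K$ is a probability density in each argument and $K(u,v)\le C_\delta\varphi(u-v)$. For $i,k\in\mathcal T$, write $K_{ik}=K(x_i,x_k)$ and

$$L_{ik}=\frac1{\rho G}\sum_{l\in\mathcal T,\ l\ne i,\ |l-k|\le\ell}K_{il}.$$

Thus $L_{ik}$ measures the time spent near $x_i$ during the *window* of radius $\ell$ around date $k$.

Let $\Gamma,\Gamma'$ be independent, each the sum of two independent exponential variables with mean one. The sum $\Gamma+\Gamma'$ has the gamma law with shape $4$. By direct integration and symmetry,

$$E\frac1{\Gamma+\Gamma'}=\frac13,\qquad E\frac{\Gamma'}{(\Gamma+\Gamma')^2}=\frac16.\tag{S7}$$

In the following lemmas, $(S_t)$ is a planar walk with standard normal steps, started at zero. The first is the form of the Kallianpur–Robbins law that we need.

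**Lemma A.** *Suppose that $|u_n-v_n|$ is bounded. Then $(\rho G)^{-1}\sum_tK(u_n,v_n+S_t)$, summed over the multiples $t$ of $1/\rho$ in $[1,\ell]$, converges in distribution to an exponential variable with mean one.*

*Proof.* The functions $k_n=K(u_n,v_n+\cdot)$ are uniformly bounded probability densities and form a tight family. Take $t_1<\dots<t_r$, with gaps $\tau_j=t_j-t_{j-1}$, where $t_0=0$ and $z_0=0$. Then

$$E\prod_jk_n(S_{t_j})=\Big(\prod_j\frac1{2\pi\tau_j}\Big)\int\prod_jk_n(z_j)e^{-|z_j-z_{j-1}|^2/2\tau_j}\,dz.$$

The integral is at most one. It tends to one, uniformly in $n$, as $\min_j\tau_j\to\infty$. The sum over increasing $r$-tuples is therefore asymptotic to $(\rho\log\ell/2\pi)^r$, and so to $(\rho G)^r$. Tuples with repeated times contribute $O(G^{r-1})$. The $r$-th moment thus tends to $r!$, and these moments determine the exponential law. □

**Lemma B.** *For fixed $\theta>0$ and bounded continuous $F$ on $[0,\infty)^2$, in probability,*

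$$\frac1{\rho^2n}\sum_{i,k\in\mathcal T,\ |k-i|>\theta n}\Delta_{ik}^2K_{ik}F(L_{ii},L_{ik})\ \to\ 2\Lambda_\theta\,EF(\Gamma,\Gamma').$$

*Proof.* Condition on $Y$, and extend $\alpha$ symmetrically to $s\ne t$. We have $EK_{ik}\le1/(2\pi|k-i|)$, and $E\alpha$ has a bounded density away from the diagonal. We may therefore approximate $(Y(t)-Y(s))^21\{|t-s|>\theta\}$ by step functions, with arbitrarily small $L^1$ error on both sides in the limit.

It then suffices to prove two claims, for intervals $I,I'$ with disjoint closures in $(0,1)$. With $\bar F=EF(\Gamma,\Gamma')$, and with sums over $i\in\mathcal T\cap nI$ and $k\in\mathcal T\cap nI'$, the claims are that in $L^2$,

$$U_n=\frac1{\rho^2n}\sum K_{ik}\to\alpha(I\times I'),\qquad D_n=\frac1{\rho^2n}\sum K_{ik}\big(F(L_{ii},L_{ik})-\bar F\big)\to0.$$

Constants in the rest of this proof may depend on $I,I',\delta$ and $F$.

*The first claim.* Let $\alpha_n=\int_I\int_{I'}\varphi_{1/n}(X(t)-X(s))\,dt\,ds$, which tends to $\alpha(I\times I')$ in $L^2$. Write the sums as integrals of step functions. Each of $EU_n^2$, $E[U_n\alpha_n]$ and $E\alpha_n^2$ is then an integral over four times $(s,t,s',t')$.

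By (S4), each integrand is bounded by $C/(|s-s'|+|t-t'|)$, which is integrable. At four distinct times, the positions of $X$ have a nondegenerate Gaussian density, and the rescaled kernels are approximate identities. So each integrand tends to the density of $(X(t)-X(s),X(t')-X(s'))$ at the origin. The three moments have the same limit, and hence $E(U_n-\alpha_n)^2\to0$.

*The second claim.* The same bound dominates the integrand of $ED_n^2$. We need only show that

$$n^2E\Big[K_{ik}K_{i'k'}\big(F(L_{ii},L_{ik})-\bar F\big)\big(F(L_{i'i'},L_{i'k'})-\bar F\big)\Big]\to0\tag{S8}$$

when $(i,k,i',k')/n$ tends to four distinct times.

The joint density of the four positions is at most $Cn^{-4}\exp(-\kappa(|x_i|^2+|x_{i'}|^2)/n)$. Hence the measures $n^2K_{ik}K_{i'k'}\,dP$ have bounded mass. Under these measures, the vectors $x_i/\sqrt n$, $x_{i'}/\sqrt n$, $x_k-x_i$ and $x_{k'}-x_{i'}$ are tight. We may thus condition on the four positions and assume that these vectors stay bounded.

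Between successive conditioned dates, including date $0$, the walk is a bridge. Its length $T$ is of order $n$ and its displacement $z$ is $O(\sqrt n)$. Relative to independent standard normal steps, the first $\ell$ and last $\ell$ steps of the bridge have likelihood ratio

$$\varphi_{T-2\ell}(z-\Sigma)/\varphi_T(z),$$

where $\Sigma$ is their sum. Since $\ell=o(n)$, this ratio tends to one in probability. Its mean is one, so it also tends to one in $L^1$.

The steps in the four windows are therefore within $o(1)$, in total variation, of independent standard normal steps. Apply Lemma A to the eight half-windows. Conditionally, $(L_{ii},L_{ik},L_{i'i'},L_{i'k'})$ converges in distribution to four independent copies of $\Gamma$. This holds along any sequence of conditioning values in the bounded range, which proves (S8). □

**Lemma C.** *For large $n$, all $T\ge\sqrt n$ and all $z\in\mathbb R^2$,*

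$$P\big(|S_t-z|\le\log n\text{ for some integer }t\in[T/2,2T]\big)\le C/\log n.$$

*Proof.* Put $r=\log n$. The number of $t\in[T/2,3T]$ with $|S_t-z|\le2r$ has mean at most $Cr^2$. Given the event in the statement, the strong Markov property shows that its mean is at least $\sum_{r^2\le t\le T}P(|S_t|\le r)\ge\kappa r^2\log n$. □

*Upper bound.* Use setting (a) and the weights $(1/2,1/2)$. Then $p_{ik}=K_{ik}/Z_i$, where $Z_i=\sum_{l\ne i}K_{il}$. Fix $\theta,\eta\in(0,1)$. Call $k$ *far* from $i$ if $|k-i|>\theta n$, and split the error as

$$e_i=a_i+b_i,\qquad a_i=\sum_{k\text{ not far}}p_{ik}\Delta_{ik},\qquad b_i=\sum_{k\text{ far}}p_{ik}\Delta_{ik}.$$

Let $\Omega_n$ be the event that the first $n$ steps all have length at most $(\log n)/2$. Its probability tends to one. On $\Omega_n$, for large $n$, we have $p_{ik}\le n^{-3}$ whenever $|x_k-x_i|>\log n$. Hence

$$\sum_{T<|k-i|\le2T}p_{ik}\le n^{-2}+1\{|x_k-x_i|\le\log n\text{ for some such }k\}.\tag{S9}$$

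By the Cauchy–Schwarz inequality, $E[a_i^2\mid x]\le\sum_{k\text{ not far}}p_{ik}|k-i|/n$. Use (S9) and Lemma C with $T=\theta n/2,\theta n/4,\dots$, as long as $T\ge\sqrt n$. The remaining lags contribute at most $2/\sqrt n$. We get

$$\frac GnE\Big[1_{\Omega_n}\sum_ia_i^2\Big]\le C\theta+o(1).\tag{S10}$$

Treat $b_i$ in the same way, with $T=\theta n,2\theta n,\dots\le n$. The variable $L_{ii}$ depends only on the steps in the window around $i$. Given these steps, Lemma C still applies to the forward and backward walks beyond the window, because $\ell\le T/2$ for large $n$. By Lemma A, $P(L_{ii}<\eta)\le\eta+o(1)$ for all but $o(n)$ dates $i$. Therefore

$$\frac GnE\Big[1_{\Omega_n}\sum_ib_i^2\,1\{L_{ii}<\eta\}\Big]\le C\eta+o(1).\tag{S11}$$

For the remaining dates $Z_i\ge\eta G$. Expand

$$b_i^2=Z_i^{-2}\sum_{k,l\text{ far}}K_{ik}K_{il}\Delta_{ik}\Delta_{il}.$$

Consider first the terms with $|k-l|>\ell$. If $k$ and $l$ lie on the same side of $i$, then $E[K_{ik}K_{il}]\le C/(\theta n|k-l|)$. If they lie on opposite sides, the bound is $C/(\theta n)^2$. The sum of these expectations is at most $C_\theta\log\log n$. Summed over $i$, these terms thus contribute $O_P(n\log\log n/G^2)=o_P(n/G)$.

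For the terms with $|k-l|\le\ell$, use $\Delta_{ik}\Delta_{il}\le(\Delta_{ik}^2+\Delta_{il}^2)/2$ and $Z_i\ge G(L_{ii}+L_{ik})$. This gives

$$\frac Gn\sum_ib_i^2\,1\{L_{ii}\ge\eta\}\le\frac1n\sum_{|k-i|>\theta n}\Delta_{ik}^2K_{ik}\frac{L_{ik}}{(\max(L_{ii},\eta)+L_{ik})^2}+o_P(1).$$

By Lemma B and (S7), the right side is at most $\Lambda/3+o_P(1)$. Combine this with (S10) and (S11) by the triangle inequality in $\mathbb R^n$. Since $\theta$ and $\eta$ are arbitrary,

$$G\cdot MSE(w_J)\le\Lambda/3+o_P(1).$$

*Lower bound.* Use setting (b), and again fix $\theta,\eta\in(0,1)$. For $i,k\in\mathcal T$ with $|k-i|>\theta n$, the number of dates of $\mathcal T$ in the square $Q_i$ equals

$$\delta^2\rho G(L_{ii}+L_{ik})+O_{ik}.$$

Here $O_{ik}$ counts date $i$ itself and the visits outside both windows. Call the pair *bad* if one of its dates is unmarked or if $O_{ik}>\eta\delta^2\rho G$. For a pair in one square that is not bad, the common group has size at most $\delta^2\rho G(\eta+L_{ii}+L_{ik})$. Since $2\rho=1$, (S2) gives

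$$\frac GnW\ge\frac1n\sum_{|k-i|>\theta n}\frac{\Delta_{ik}^2K_{ik}}{\eta+L_{ii}+L_{ik}}-\frac1{\eta n}\sum_{\text{bad pairs}}\Delta_{ik}^2K_{ik},\tag{S12}$$

where both sums are over ordered pairs in $\mathcal T$.

We bound the last term. For a third date $l$, the Markov property gives

$$E[K_{ik}K_{il}]\le\frac{C}{|k-i|\min(|l-i|,|l-k|)}.$$

Summing over $l$ outside the windows yields $E[K_{ik}O_{ik}]\le C\log\log n/|k-i|$. By Markov's inequality, the pairs with large $O_{ik}$ contribute $o(1)$ to the mean of the last term of (S12).

For the marks, let $i<k$, and condition on all steps except those taken between dates $i+1$ and $k-1$. This fixes $x_i$, $x_i-\mu_i$ and $x_k-\mu_k$. It leaves $x_k$ with a density bounded by $C/(k-i)$. By (S1),

$$E\big[K_{ik}1\{i\text{ or }k\text{ is unmarked}\}\big]\le C\delta/(k-i),$$

with $C$ independent of $\delta$. So the last term of (S12) has mean at most $C\delta/\eta+o(1)$.

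By Lemma B, the first term of (S12) tends to $\frac12\Lambda_\theta E[(\eta+\Gamma+\Gamma')^{-1}]$. Add the two parities and use (S3). Let $\delta\to0$, and then let $\eta,\theta\to0$. By (S7),

$$G\cdot MSE_n^*(J)\ge\Lambda/3-o_P(1).\qquad\square$$

### Proof of Corollary 4

(i) Choose $c_0$ such that $P(\min_jV_j>3c_0)>1-\xi/2$. By Theorem 3, for large $n$ the following hold together with probability at least $1-\xi$:

- Every $w$ that uses at most one variable has $MSE(w)>3c$.
- For every pair $J$, $MSE(w_J)<\min(\varepsilon,c-\varepsilon)$.

The infimum of the $AMSE$ is then at least $2c$ and less than $3c-\varepsilon$. Each $w_J$ is $\varepsilon$-optimal. Every $w$ whose support is not a pair has $AMSE\ge3c$, and so is not $\varepsilon$-optimal.

(ii) By Theorem 2, the infimum of $MSE(w)/c_n$ over vectors that use fewer than $d$ variables tends to infinity in probability. By the upper bounds above, each set of $d$ variables is the support of a vector with $MSE=o_P(c_n)$. Vectors that use more than $d$ variables have $AMSE\ge(d+1)c_n$. The conclusion follows as in (i). □

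### Proof of Observation 2

The time-reversed process $X^J(u-r)-X^J(u)$, $0\le r\le u$, is a planar Brownian motion. Its norm is a two-dimensional Bessel process, which almost surely stays away from zero on $[u-1,u]$. By Girsanov's theorem, its law on that interval is absolutely continuous with respect to that of a linear Brownian motion with the same initial distribution. Hence $|X^J(t)-X^J(u)|$ almost surely has a unique minimizer $\tau_J$ in $[0,1]$, and the law of $\tau_J$ has no atoms.

The similarity of case $i$ to the future point is $\exp(-n|X^J(i/n)-X^J(u)|^2/2)$. After normalization, the weight of the dates with $i/n$ outside any fixed neighborhood of $\tau_J$ tends to zero. So the prediction tends to $Y(\tau_J)$.

For disjoint $J$ and $J'$, the times $\tau_J$ and $\tau_{J'}$ and the path $Y$ are mutually independent. Thus, almost surely, $\tau_J\ne\tau_{J'}$ and $Y(\tau_J)\ne Y(\tau_{J'})$. □
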